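\documentclass{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Qcsp}{QCSP}
\DeclareMathOperator{\pp}{pp}
\DeclareMathOperator{\lele}{ll}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\lexll}{lexll}
\DeclareMathOperator{\mi}{mi}
\DeclareMathOperator{\mx}{mx}
\DeclareMathOperator{\ic}{ic}
\DeclareMathOperator{\su}{su}
\DeclareMathOperator{\peak}{peak}
\DeclareMathOperator{\eq}{eq}
\DeclareMathOperator{\cl}{cl}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Betw}{\mathrm{Betw}}
\newcommand{\EqOr}{\mathrm{EqOr}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\G}{\langle\Gamma\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title[Temporal QCSPs with Bounded Alternation]{The Complexity of Temporal Quantified Constraint Satisfaction Problems with Bounded Alternation}
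\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A temporal language is a finite set of relations first-order definable over the ordered rationals. We consider its Quantified Constraint Satisfaction Problem (QCSP) on sentences with $k$ quantifier blocks, the innermost one existential.

For every temporal language containing the strict order and every $k\ge2$, we prove that this problem is in P or is complete for NP, coNP, DP, or level $k$ or $k-1$ of the polynomial hierarchy, and we determine which case holds. For an arbitrary temporal language we determine the complexity for all sufficiently large $k$. This strengthens Wrona's dichotomy for dually-closed temporal languages and completes the bounded-alternation classification of equality languages by Zhuk, Martin and Wrona.
\end{abstract}

\maketitle

\section{Introduction}

Constraint satisfaction lets one classify infinitely many decision problems at once. A set $\Gamma$ of relations gives the problem $\Csp(\Gamma)$ of evaluating existentially quantified conjunctions over $\Gamma$. In $\Qcsp(\Gamma)$, universal quantifiers may occur as well. We study \emph{temporal languages}, the finite sets of relations first-order definable in $(\Q;<)$. Bodirsky and K\'ara~\cite{BK} proved that each temporal CSP is in P or NP-complete.

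For temporal QCSPs the literature offers the following classifications.
\begin{enumerate}
\item The QCSP of an equality language is in LOGSPACE, NP-complete or PSPACE-complete~\cite{BC,ZMW}. Zhuk, Martin and Wrona~\cite{ZMW} also treat $\Pi_k$-sentences. For the hardest equality languages they prove $\Pi^{\rm P}_{k-2}$-hardness, which leaves a gap of two levels.
\item Languages definable from $\le$ without negation were classified by Charatonik and Wrona~\cite{CW1,CW2}.
\item Wrona~\cite{W}, building on~\cite{W14}, proved that the QCSP of a \emph{dually-closed} language is in P, NP-hard or coNP-hard. These are the languages whose expressive power is unchanged by reversing the order.
\item Rydval, Semani\v{s}inov\'a and Wrona~\cite{RSW} proved that the QCSP of an Ord-Horn language is in P or coNP-hard. They leave open the languages preserved by the operation $\mi$. Those preserved by $\min$ or $\mx$ are tractable~\cite{BCW}.
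\end{enumerate}

The dichotomies in (3) and (4) say neither how much alternation is needed for hardness nor what a given amount of alternation costs. Our main contribution answers these questions without assuming dual closure. Let $\Qcsp_k(\Gamma)$ be the restriction to sentences with at most $k$ quantifier blocks, the innermost one existential. Theorem~\ref{thm:main} divides the temporal languages containing $<$ into four classes with the following complexities. Every entry other than P is a completeness result, and one definability condition decides both alternatives for $k=2$.
\[
\begin{array}{c|c|c|c}
\text{class}& k=2&\text{odd }k\ge3&\text{even }k\ge4\\\hline
1&\text{P}&\text{P}&\text{P}\\
2&\text{P or coNP}&\text{coNP}&\text{coNP}\\
3&\text{NP or DP}&\Sigma_k^{\rm P}&\Sigma_{k-1}^{\rm P}\\
4&\Pi_2^{\rm P}&\Sigma_k^{\rm P}&\Pi_k^{\rm P}
\end{array}
\]
Class~1 is tractable even with unbounded alternation. So in the presence of $<$, three blocks expose every hard language. The class DP, which consists of the intersections of a problem in NP with a problem in coNP, occurs already for a dually-closed language:
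\[
\{\,x<y,\quad x<y<z\vee z<y<x,\quad x=y\to x=z\,\}.
\]

Theorem~\ref{thm:general} covers all temporal languages. It gives the complexity for every $k\ge2$ if $\Gamma$ is an equality language, closing the gap in (1), or if every endomorphism of $\Gamma$ is constant or injective. For the other languages it gives the complexity for all sufficiently large $k$. We do not classify their small values of $k$. Proposition~\ref{prop:late} shows that the number of blocks they need for hardness is unbounded, even among dually-closed languages. The dichotomy in (3) follows from Theorem~\ref{thm:general} for every temporal language.

The main new issue is whether the outermost quantifier block contributes to the complexity. For a universal block this depends on the definable relations that contain a constant tuple. For languages without $<$ we refine the analysis of unary operations from~\cite{W} so that the reductions do not spend quantifier blocks.

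\subsection{Outline.}
Sections~\ref{s:prel} and~\ref{s:known} collect notation and known results. Sections~\ref{s:pp} and~\ref{s:ll} treat the operations $\pp$ and $\lele$. Section~\ref{s:unary} analyses endomorphisms, Section~\ref{s:betw} the languages defining betweenness, and Section~\ref{s:const} the languages with a non-constant non-injective endomorphism. Section~\ref{s:class} contains the classification.

\section{Preliminaries}\label{s:prel}

\subsection{Formulas and definability.}
A \emph{qpp-formula} is built from atoms, including equalities, by $\wedge,\exists,\forall$. A \emph{pp-formula} does not use $\forall$. We say that $\Gamma$ \emph{defines} $R$, and write $R\in\G$, if a pp-formula over $\Gamma$ defines $R$. In $\exists(\dots)$ all auxiliary variables are quantified. We put $\Gamma_<=\Gamma\cup\{<\}$.

\subsection{Temporal relations.}
We view tuples as assignments to variables. Only their order type matters. The \emph{levels} of a tuple are its maximal sets of variables with a common value, and its \emph{kernel} is the partition into levels. For sets of variables, $A<B$ means $a<b$ for all $a\in A,b\in B$, and $\eq(B)$ means that all variables of $B$ are equal. We write $U+b$ and $U-b$ for adding and deleting a variable.

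A relation $R$ \emph{allows} a condition if one of its tuples satisfies it. For a partition $E$, the relation $R^E$ arises by identifying the variables in each block. A relation is \emph{open} if it is closed under breaking ties, or equivalently is a positive Boolean combination of strict inequalities. Open relations are closed under $\wedge,\exists,\forall$. The \emph{dual} of a relation, operation or statement is obtained by reversing the order. \emph{Equality languages} are those definable from $=$ alone.

\subsection{QCSPs.}
Put $\C_k=\Sigma_k^{\rm P}$ for odd $k$ and $\C_k=\Pi_k^{\rm P}$ for even $k$. Guessing order types shows $\Qcsp_k(\Gamma)\in\C_k$. A \emph{$k$-QBF} is a quantified Boolean 3-CNF with $k$ blocks, the innermost one existential. Its evaluation is $\C_k$-complete~\cite{Wr}. Adding finitely many relations of $\G$ to $\Gamma$ does not change the complexity of $\Qcsp_k(\Gamma)$.

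We read a sentence as a game between an existential player (she) and a universal player (he). For $\Phi=Q_1x_1\dots Q_nx_n\,\phi$ we let $V_j=\{x_1,\dots,x_j\}$, and $\Phi_j$ is the relation on $V_j$ defined by deleting the first $j$ quantifiers.

\subsection{Polymorphisms.}
A \emph{polymorphism} of $\Gamma$ is an operation that preserves its relations when applied componentwise. An \emph{endomorphism} is a unary one. A temporal relation is in $\G$ if and only if all polymorphisms preserve it~\cite{BN}. Only essentially unary operations preserve $x=y\vee u=v$; see~\cite{B}.

\subsection{Operations and relations used in this paper.}
We describe the operations of~\cite{BK} by their effect on tuples.
\begin{itemize}
\item $\lex(s,t)$ orders the variables by $s$ and breaks ties by $t$. We take $\lex\colon\Q^2\to\Q$ to be bijective.
\item $\pp(s,t)$ lists an initial segment of $s$ in the order of $s$, followed by the other variables in the order of $t$. The cut can be chosen freely by shifting $s$.
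\item $\lele(s,t)$ is $\pp(s,t)$ with ties broken by $s$ and $t$.
\item If $s$ and $t$ have the same least value, attained on $A$ and $B$, then the lowest level of $\min(s,t)$, $\mi(s,t)$, $\mx(s,t)$ is $A\cup B$, $A\cap B$, $A\triangle B$, respectively, whenever this set is nonempty. A relation preserved by one of these is preserved by $\pp$. We need nothing else from their definitions.
\end{itemize}
A relation is preserved by $\lele$ if and only if it is preserved by $\lex$ and by one application of $\lele$; in particular $\lele$ yields $\lex$, while $\pp$ and $\lex$ together yield $\lele$. A nonempty relation preserved by $\lex$ has an injective tuple unless it implies an equality between distinct variables. We also use
\[\lexll(x,y,z)=\lex(x,\lele(y,z)).\]
The unary operation $\ic$ merges a final segment of levels, $\su$ is the indicator of a final segment, and $\peak$ is the indicator of a single value.

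We write $\Betw$ for $x<y<z\vee z<y<x$ and $\EqOr_m$ for the set of non-injective $m$-tuples. Further,
\begin{align*}
T(x,y,z)&:\ x=y<z\vee x=z<y, & D(x,y,z)&:\ x=y\to x=z,\\
M(x,y,z)&:\ x=y\to z\le x, & \overline M(x,y,z)&:\ x=y\to x\le z,\\
N(x,y,z)&:\ x=y\to x<z, & E_m(\bar x)&:\ x_1\le\dots\le x_m\wedge\EqOr_m(\bar x).
\end{align*}
A relation $H(c,y,a,b)$ is a \emph{switch} if it agrees with $y=c\to a<b$ on all tuples with $\{c,y\}<\{a,b\}$, or on all tuples with $\{a,b\}<\{c,y\}$.

\section{Partial Classifications}\label{s:known}

\begin{theorem}[\cite{BK,BKll}]\label{thm:BK}
Let $\Gamma$ be a temporal language containing $<$.
\begin{enumerate}
\item $\Gamma$ defines $\Betw$ or is preserved by $\pp$, $\lele$ or one of their duals.
\item If $\pp$ preserves $\Gamma$, then $\Gamma$ defines $T$ or is preserved by $\min$, $\mi$ or $\mx$.
\item If $\lele$ preserves $\Gamma$, then $\Csp(\Gamma)$ is in P.
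\end{enumerate}
\end{theorem}

For the next statement, close $\Q$ up to a circle.

\begin{theorem}[\cite{Ca,BK}]\label{thm:Cam}
An injective endomorphism of a temporal language agrees with an automorphism on each finite set. Unless the language is an equality language, its automorphisms act on finite sets as the group generated by the increasing bijections together with none, one or both of the reversal and the rotations of the circle.
\end{theorem}

An equality language is \emph{positive} if it is definable without negation. It is \emph{Horn} if it is definable by clauses with at most one positive literal. It is \emph{negative} if it is definable by conjunctions of equalities and of disjunctions of disequalities.

\begin{theorem}\label{thm:eq}
Let $\Gamma$ be an equality language and $k\ge2$.
\begin{enumerate}
\item \textup{(\cite{BC,ZMW})} If $\Gamma$ is negative, $\Qcsp(\Gamma)$ is in LOGSPACE. Otherwise $\Qcsp_k(\Gamma)$ is NP-complete if $\Gamma$ is positive and coNP-complete if $\Gamma$ is Horn. In particular $\Qcsp_2(D)$ is coNP-hard.
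\item \textup{(\cite{BKeq,B})} If $\Gamma$ contains $\ne$ and is not Horn, it defines every equality relation.
\end{enumerate}
\end{theorem}

The following is a special case of the tractability of Guarded Ord-Horn languages.

\begin{theorem}[\cite{ChW}]\label{thm:GOH}
If the relations of $\Gamma$ are conjunctions of clauses $\eq(A)\wedge\eq(B)\to A<B$, then $\Qcsp(\Gamma)$ is in P.
\end{theorem}

We use two Boolean facts. Quantified conjunctions with constants over finitely many Boolean relations can be evaluated in polynomial time if one of $\wedge,\vee,\oplus$ preserves all the relations~\cite{CKS}. A Boolean clone with both constants is essentially unary or contains $\wedge$, $\vee$ or $\oplus$~\cite{Post}.

\section{Languages Preserved by $\pp$}\label{s:pp}

As in~\cite{BK,BCW}, we look at one level at a time. For a set $J$ of coordinates, the \emph{trace} $R_J$ consists of the indicator vectors of the sets $\{j\in J: s(j)=q\}$, where $s\in R$ and $q\le s(j)$ for all $j\in J$. Let $R^\pi$ consist of the tuples $t$ such that, for every level $B$ of $t$ and the set $U$ of variables above it, $R$ allows $\eq(B)\wedge B<U$.

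\begin{observation}\label{obs:pi}
$R$ is preserved by $\pp$ if and only if $R=R^\pi$. If $\lex$ preserves $R$, it preserves $R^\pi$.
\end{observation}
\begin{proof}
Let $s_1,s_2,\dots$ witness the levels $B_1<B_2<\cdots$ of $t\in R^\pi$. Put $r_1=s_1$ and $r_{i+1}=\pp(r_i,s_{i+1})$, cutting after $B_i$. Then $r_i$ begins with the levels $B_1,\dots,B_i$, so the last $r_i$ has the order type of $t$. Conversely, each level of $\pp(s,t)$ is witnessed by $s$ or by $t$. A level of $\lex(t,t')$ is an intersection of two levels, and is witnessed by $\lex$ of their witnesses.
\end{proof}

Fix a sentence $\Phi$ whose relations are preserved by $\pp$. For $L\subseteq V_n$, let $\phi_L$ be the Boolean formula obtained by replacing each constraint with its trace on the coordinates occupied by variables outside $L$. For $B\subseteq V_j\setminus L$, let $W_j(L,B)$ state that $\phi_L$ is true when $B$ is set to $1$, the rest of $V_j\setminus L$ is set to $0$, and the later variables are quantified as in $\Phi$. Think of $B$ as a level and of $L$ as the variables below it. Since traces project into traces, $W_j(L,B)$ stays true when variables outside $B$ are added to $L$.

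Call $x_j\notin L$ \emph{removable} for $L$ if $W_j(L,\{x_j\})$ holds. Call $L$ \emph{$j$-closed} if no existential $x_i\notin L$ with $i>j$ is removable for it. Adding such variables one at a time to $S\subseteq V_j$ gives its least $j$-closed superset $\cl_j(S)$.

\begin{lemma}\label{lem:levels}
$\Phi$ is true if and only if every universal $x_j$ is removable for $\cl_j(\emptyset)$ and every existential $x_j$ is removable for $\cl_j(V_{j-1})$. If $\Phi$ is true, then $W_0(\cl_0(\emptyset),\emptyset)$ holds as well.
\end{lemma}
\begin{proof}
Let $t\in\Phi_j$ and $q\in\Q$, and let $L$ be $j$-closed and contain all variables with value below $q$. We show by downward induction on $j$ that $W_j(L,B)$ holds for $B=\{x\in V_j\setminus L:t(x)=q\}$. For $j=n$ this is the definition of traces.

Let $x=x_{j+1}$. If $x\in L$, use any extension of $t$ in $\Phi_{j+1}$. If $x\notin L$ is universal, use the extensions with $x=q$ and $x>q$. If $x\notin L$ is existential, take any extension. Its value $q'$ at $x$ is at least $q$, since otherwise the induction hypothesis for $q'$ would make $x$ removable. This proves the claim.

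If $\Phi$ is true, apply the claim with $q=t(x_j)$, choosing $x_j$ strictly least when it is universal. This gives the removability conditions. The case $j=0$ gives the last assertion.

Conversely, assume the conditions. She maintains the following after $j$ moves: $W_j(\cl_j(S),B)$ holds for each current level $B$, where $S$ is the set of variables below $B$. For $j=n$, Observation~\ref{obs:pi} then shows that all constraints hold.

Consider $x=x_{j+1}$ and a level $B$, and put $L=\cl_j(S)$. The set $\cl_{j+1}(S+x)$ is $j$-closed and so contains $L$. Hence placing $x$ below $B$ preserves the invariant for $B$. If $x\notin L$, then $\cl_{j+1}(S)=L$. If $x\in L$, then $x$ is removable for $\cl_{j+1}(S)$, because otherwise that set would be $j$-closed.

A universal $x$ is never in $L$, so placing it at or above $B$ also preserves the invariant. If it forms a new level, its removability gives the invariant there. For existential $x$, she finds the lowest level for which $x\in L$ or $W_{j+1}(L,B)$ fails. If $x\in L$, she opens a new level immediately below $B$. Otherwise $W_{j+1}(L,B+x)$ holds and she adds $x$ to $B$. If there is no such level, she puts $x$ on top. In each case the invariant persists.
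\end{proof}

\begin{proposition}\label{prop:ppP}
$\Qcsp(\Gamma)$ is in P if $\Gamma$ is preserved by $\min$, by $\mi$, by $\mx$, or by both $\pp$ and $\lex$.
\end{proposition}
\begin{proof}
Nonempty traces contain the zero vector. So the traces are preserved by $\vee$, $\wedge$, $\oplus$ and $\wedge$, respectively. Lemma~\ref{lem:levels} needs polynomially many evaluations of $W_j$.
\end{proof}

\begin{lemma}\label{lem:T}
From a $k$-QBF one can compute a formula $\Psi_T(c)$ over $T$, with the same block structure, that is equivalent to it for every value of $c$. Hence $\Qcsp_k(T)$ is $\C_k$-hard.
\end{lemma}
\begin{proof}
Projections of $T$ give $\le$ and $\ne$. The formula $\exists(T(w,y',z')\wedge y\le y'\wedge z\le z'\wedge w\le x)$ defines $x\ge y\vee x\ge z$, and chaining two copies gives three disjuncts.

For a Boolean variable $\xi$ take existential variables with $T(c,p_\xi,p_{\neg\xi})$. A literal $\lambda$ is true if $p_\lambda=c$, and a clause becomes $\bigvee_\lambda c\ge p_\lambda$. If $\xi$ is universal, put a universal $y$ in its block, put $p_\xi,p_{\neg\xi}$ in the next block, and add $p_\xi\ge y\wedge p_{\neg\xi}\ne y$. Then $y=c$ forces $\xi$ to be true, $y>c$ forces it to be false, and $y<c$ permits both. Finally, $c$ can be put first in the outermost block.
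\end{proof}

\section{Languages Preserved by $\lele$}\label{s:ll}

Throughout this section, $\lele$ preserves $\Gamma$ and all relations belong to $\G$. The construction in Observation~\ref{obs:pi}, with $\lele$ in place of $\pp$, gives the following.

\begin{observation}\label{obs:ll}
An injective tuple $t$ belongs to $R$ if and only if $R$ allows $b<U_b$ for every variable $b$, where $U_b$ is the set of variables above $b$ in $t$.
\end{observation}

Write $R(\bar x,\pm\infty)$ for $R(\bar x,y)$ with $y$ above, or below, all of $\bar x$. For nonempty $\bar x$,
\begin{equation}\label{eq:forall}
\forall y\,R(\bar x,y)\iff R(\bar x,+\infty)\wedge R(\bar x,-\infty)\wedge\bigwedge_{c\in\bar x}R(\bar x,c),
\end{equation}
because $\lex((t,t(c)),(t,\pm\infty))$ places $y$ immediately above or below $c$. Thus if $\Gamma$ contains $<$, all qpp-definable relations are in $\G$.

\subsection{Upper bounds for bounded alternation.}
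Our first bound extends the one for Horn equality languages in~\cite{ZMW}.

\begin{proposition}\label{prop:coNP}
$\Qcsp_k(\Gamma)$ is in coNP for every $k$.
\end{proposition}
\begin{proof}
We may assume that $\Gamma$ contains $<$. We claim that an unsatisfiable family of relations on $n\ge1$ variables has an unsatisfiable subfamily of size at most $n^2$.

Let $U$ be the set of all variables. Repeatedly delete from $U$ some $b$ such that every member allows $b<U-b$. By Observation~\ref{obs:ll}, this gets stuck at some $U\ne\emptyset$. For each $b\in U$ choose a member that does not allow $b<U-b$. These members have no common injective tuple, so they are unsatisfiable or imply an equality. In the latter case identify the two variables and use induction. This proves the claim.

Now take $\exists\bar x\,\forall\bar y\,\Theta$, adding a dummy variable if $\bar x$ is empty. By~\eqref{eq:forall}, $\forall\bar y\,\Theta$ is a conjunction of formulas of polynomial size. In each of them, every $y$ is identified with an earlier variable, or is quantified existentially and placed above or below all earlier variables. Guess $|\bar x|^2$ of these formulas and merge their prefixes. The resulting sentence has one universal block fewer. It is false for some guess exactly when the original is false. After at most $k$ rounds we reach an instance of $\Csp(\Gamma)$ of polynomial size.
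\end{proof}

\begin{lemma}\label{lem:le}
If $R$ contains a constant tuple and some, but not all, injective tuples, then $R$ defines $\le$.
\end{lemma}
\begin{proof}
Choose $b$ and a minimal $U$ such that $R$ does not allow $b<U$, and project to $U+b$. For $u\in U$ there is an injective tuple with $b<U-u$, and in it $u$ is least. By Observation~\ref{obs:ll}, the injective tuples of $R$ are those in which $b$ is not least.

Fix $u\in U$, and intersect the copies of $R$ obtained by swapping $b$ with each variable other than $u$, including $b$ itself. The injective tuples of the intersection are those with $u$ least. By $\lex$ it implies $u\le b$, so its projection to $(u,b)$ is $\le$.
\end{proof}

\begin{lemma}\label{lem:absorb}
\begin{enumerate}
\item If $R(c,y,p,q)$ contains all constant and all injective tuples and implies $y=c\to p=q$, then $R$ defines $D$.
\item Let $C(c,y,p)$ imply $y=c\to p=c$ and contain the constant tuples, an injective tuple with $y<c$, and one with $c<y$. Then $C$ defines $D$, $M$ or $\overline M$. It defines $D$ if it contains all injective tuples.
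\end{enumerate}
\end{lemma}
\begin{proof}
(1) Use $D(c,y,z)=\exists(R(c,y,p,q)\wedge R(p,q,r,c)\wedge R(p,q,r,z))$.

(2) If $C$ contains all injective tuples, apply (1) to $C(c,y,p)\wedge C(c,y,q)$. Otherwise $C$ defines $\le$. If $C$ allows $p<\{c,y\}$, it contains $p<y<c$ and $p<c<y$, and $\exists p\,(C\wedge p\le z)$ defines $\overline M$. If not, the two given injective tuples begin with $y$ and with $c$. Then $C$ contains $y<c<p$ and $c<y<p$, and $\exists p\,(C\wedge z\le p)$ defines $M$.
\end{proof}

Call a tuple \emph{almost constant} if all its entries, with at most one exception, are equal. The next lemma is a form of collapsibility in the sense of Chen~\cite{Ch}. It decides the case $k=2$.

\begin{lemma}\label{lem:almost}
If $\Theta$ contains all almost constant tuples but not all tuples, then $\Theta$ defines $D$.
\end{lemma}
\begin{proof}
By $\lex$, the relation $\Theta$ contains every tuple with at most one level of size greater than one. Choose a partition $E$ with as many blocks as possible such that $\Theta^E$ misses an injective tuple. Then $E$ has at least two blocks of size greater than one. Splitting such a block $C$ into two parts $c,y$ gives a relation $R_C$ with all constant and all injective tuples. Identifying $c$ and $y$ in $R_C$ gives back $\Theta^E$.

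If $\Theta^E$ implies an equality, Lemma~\ref{lem:absorb} applied to a projection of $R_C$ gives $D$. Otherwise $\Theta$ defines $\le$. Choose $b$ and a minimal $U$ such that $\Theta^E$ does not allow $b<U$. Then $b\le U$ implies $\eq(U+b)$. Indeed, a tuple with $b\le U$ and $b<u$ could be refined by a tuple with $b<U-u$.

If $C\ne b$, then
\[\overline M(c,y,z)=\exists(R_C\wedge b\le z\wedge c\le U-C).\]
If $U\ne\{C\}$, then
\[M(c,y,z)=\exists(R_C\wedge z\le U-C\wedge b\le c),\]
where the last conjunct is omitted if $b=C$. In both formulas, injective tuples supply the witnesses for $y\ne c$ and constant tuples supply them for $y=c$. The choice of $b,U$ excludes the remaining tuples. There are at least two choices of $C$, so each formula applies to one of them. Finally, $D=M\cap\overline M$.
\end{proof}

\subsection{The tractability frontier.}
For the rest of the section, $\Gamma$ contains $<$. A pair $(c,y)$ is \emph{loose} in $R$ if $R$ allows each of $y<c$, $y=c$ and $y>c$.

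\begin{lemma}\label{lem:merge}
Suppose that $\Gamma$ defines no switch, $(c,y)$ is loose in $R$, and $R$ allows $b<U$. Then $R$ allows $y=c\wedge b<U$ in each of the following cases:
\begin{enumerate}
\item $c,y\in U$, and $R$ allows $b<y=c$;
\item $c,y\in U$, and $N\notin\G$;
\item $c,y\notin U+b$, and $R$ allows $y=c<U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose the conclusion fails, and put $H(c,y,a,b')=\exists(R\wedge a<U\setminus\{c,y\}\wedge b<b')$. This relation is closed under decreasing $a$ and increasing $b'$.

In case (1), $H$ allows $b'<\{a,c,y\}$. By Observation~\ref{obs:ll} it contains all tuples with $\{a,b'\}<\{c,y\}$ and $y\ne c$. For $y=c$ it implies $b'>\min(a,c)$, and it allows $a<b'<c=y$. So $H$ is a switch.

In case (3), $y=c$ implies $a<b'$, and $H$ allows $y=c<a<b'$. By $\lex$, each of $y$ and $c$ can be strictly least. Also $H$ allows $b'<a$. Again $H$ is a switch.

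Case (2) reduces to (1): if $R$ does not allow $b<y=c$, then $\exists(R\wedge b<z)$ defines $N(c,y,z)$.
\end{proof}

\begin{lemma}\label{lem:poset}
Suppose that $\Gamma$ defines $N$ but no switch. If $R$ allows $b<u$ for each $u$ in a nonempty set $U$, then it allows $b<U$. Moreover, the dual of $\lele$ preserves $\Gamma$.
\end{lemma}
\begin{proof}
Split a minimal counterexample $U$ into nonempty parts $U_1,U_2$. Then $\exists(R\wedge z_1<U_1\wedge z_2<U_2\wedge b<x)$ defines $x>z_1\vee x>z_2$. But then $\exists p\,(N(c,y,p)\wedge(b>p\vee b>a))$ is a switch.

Let $w$ be the image of $s,t\in R$ under the dual of $\lele$. After identifying the variables that are equal in both $s$ and $t$, the tuple $w$ is injective. Each strict inequality of $w$ holds in $s$ or in $t$. The first assertion and Observation~\ref{obs:ll} give $w\in R$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $\Gamma$ defines neither $N$ nor a switch. Let $t\in R^\pi$ have kernel $E$. Then $t\in R$ if one of the following holds:
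\begin{enumerate}
\item for every refinement $F$ of $E$, any two $F$-blocks within one $E$-block are loose in $R^F$;
\item $M\in\G$ and $R^E\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B_1<B_2<\cdots$ be the levels of $t$, and $U_i$ the set of variables above $B_i$. By Observation~\ref{obs:ll} it suffices to show, by induction on $i$, that $R^E$ allows $B_i<U_i$. This is allowed when only $B_i$ is identified. Perform the other identifications $p=q$ one at a time.

Under (1), Lemma~\ref{lem:merge}(2) applies if $p,q$ lie above $B_i$. If they lie below, Lemma~\ref{lem:merge}(3) applies by the induction hypothesis.

Under (2), note that $M$ defines $\le$. Conjoin $c\le\{p,q\}\wedge M(c,y,p)\wedge M(c,y,q)$ with new variables $c,y$. Every tuple extends with $c=\min(p,q)$ and any $y\ne c$. It extends with $y=c$ exactly when $p=q$. So $(c,y)$ is loose, and we argue as before, adding $c,y$ to $U_i$ when $p,q\in U_i$.
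\end{proof}

\begin{proposition}\label{prop:llP}
If $\Gamma$ defines none of $D,M,\overline M$ and no switch, then $\Qcsp(\Gamma)$ is in P.
\end{proposition}
\begin{proof}
\emph{Step 1. If $R$ has an injective tuple and $(c,y)$ is loose, then $R$ still has an injective tuple after identifying $c$ and $y$.}

Otherwise $y=c$ implies another equality $p=q$. By Lemma~\ref{lem:absorb}(2), no third variable is forced to equal $c$. So $p,q\notin\{c,y\}$, and $R$ allows $y=c\ne p$. We may assume that $R$ allows $q<p$. If $R$ allows $y=c<p$, this contradicts Lemma~\ref{lem:merge}(3). Otherwise it allows $p=q<y=c$, hence $q<\{p,c,y\}$ by $\lex$. This contradicts Lemma~\ref{lem:merge}(1).

\emph{Step 2. If $R(\bar x,y)$ has an injective tuple $r$ and $s\in\forall y\,R$, then the injective tuple $t=\lex(s,r|_{\bar x})$ belongs to $\forall y\,R$.}

By $\lex$, $(t,\pm\infty)\in R$. Fix $b,c\in\bar x$, and let $Z$ consist of the variables tied with $b$ in $s$ and above $b$ in $t$. It suffices to find a tuple of $R$ with $y=c\wedge b<Z$. Refining $(s,s(c))$ by it gives $y=c\wedge b<U_b$, and then Observation~\ref{obs:ll} and~\eqref{eq:forall} apply.

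If $\le$ is definable, apply Step~1 to $R\wedge b\le Z$, which contains $(s,s(c))$ and $(t,\pm\infty)$. Otherwise project $R\wedge y=c$ to $Z+b$. The projection has a constant tuple and, by Step~1, an injective one. Lemma~\ref{lem:le} gives the required tuple.

\emph{Step 3. Preprocessing.}

Given $\Phi$, reject if its matrix is unsatisfiable. Identify variables that the matrix forces to be equal, rejecting if the later one is universal. This takes polynomial time by Theorem~\ref{thm:BK}(3). Now the matrix has an injective solution. Regard each constraint as a relation on distinct variables. Reject if some single constraint, under the prefix of $\Phi$, is false.

Call a set of variables \emph{admissible} if all its members except possibly the first are universal. A partition or tuple is admissible if its blocks or levels are. Suppose that a relation $R$ is true under the prefix, and let $E$ be admissible. Two blocks with an admissible union are loose in $R^E$, since he controls every variable of the later block. So by Step~1, if $R$ has an injective tuple, every admissible partition is the kernel of a tuple of $R$.

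If $\Phi$ is true, Step~2 shows that every $\Phi_j$ has an injective tuple. Given an admissible position and a winning move for her, refine the result by a tuple of $\Phi_j$ with the old kernel and the new variable alone in its level. Hence she can win by always playing new values, so that the outcome is admissible.

\emph{Step 4. Relaxation.}

For each constraint $R$, let $R^\circ$ be the conjunction of all clauses of the following shape that hold on the admissible tuples of $R$:
\[
\neg(\eq(B)\wedge B\le U)\ \text{ if }N\notin\G,\qquad
\eq(A)\wedge\eq(B)\to A<B\ \text{ if }N\in\G.
\]
Only finitely many relations $R^\circ$ arise, and they are open. Clauses of the first shape are preserved by $\pp$ and $\lex$. So the resulting sentence $\Phi^\circ$ can be evaluated in polynomial time, by Proposition~\ref{prop:ppP} or Theorem~\ref{thm:GOH}.

By Step~3, $\Phi$ implies $\Phi^\circ$. If $\Phi^\circ$ is true, openness lets her win it with admissible outcomes. It remains to show that every admissible $t\in R^\circ$ lies in $R$. Let $E$ be its kernel.

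Suppose $N\notin\G$. Let $B$ be a level of $t$ and $U$ the set above it. Some admissible $s\in R$ satisfies $\eq(B)\wedge B\le U$. Let $C\supseteq B$ be a level of $s$. As $C$ is admissible, he can enforce $\eq(B)\wedge B<C\setminus B$, so $R$ allows it. Refining $s$ by such a tuple gives $\eq(B)\wedge B<U$. Thus $t\in R^\pi$, and Lemma~\ref{lem:local}(1) applies.

Suppose $N\in\G$. The weak inequalities implied by $R^E$ partially order the blocks. By Lemma~\ref{lem:poset}, it suffices that $t$ respects each covering pair $A\le B$. Undo the identifications in the other blocks one at a time. If $B<A$ becomes allowed when $y=c$ is undone, Lemma~\ref{lem:merge}(3) and its dual show that $R^E$ implies $A\le c\le B$. This contradicts covering. So $R$ implies $\eq(A)\wedge\eq(B)\to A\le B$. The pair $(A,B)$ is not loose, so $A\cup B$ is not admissible. Hence the strict clause belongs to $R^\circ$, and $t$ satisfies it.
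\end{proof}

\begin{proposition}\label{prop:llhard}
Suppose that neither $\pp$ nor its dual preserves $\Gamma$, and that $\Gamma$ defines $D$, $M$, $\overline M$ or a switch. Then $\Qcsp_3(\Gamma)$ is coNP-hard.
\end{proposition}
\begin{proof}
For $D$ use Theorem~\ref{thm:eq}. Let $H$ be a switch, say for $\{c,y\}<\{a,b\}$. Given a CNF with clauses indexed modulo $l$, use the prefix $\exists c_0c_1\,\forall\bar y\,\exists m_1\dots m_l$. Require $c_0<c_1$, and put all $m_j$ above the other variables. Add $H(c_\beta,y_i,m_j,m_{j+1})$ whenever the value $\beta$ of the $i$th variable satisfies clause $j$. He can force a strict cycle exactly when the CNF is satisfiable, and otherwise she wins.

Now assume that no switch is definable. If $\overline M\in\G$, then $N\in\G$, and Lemma~\ref{lem:poset} lets us pass to the dual language. So assume $M\in\G$. We find a relation $R'$ that allows $\eq(B)\wedge B<B'$ and allows $\eq(B')$, but does not allow $\eq(B)\wedge\eq(B')$.

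If $N\in\G$, take $\exists m\,(M(x,y,m)\wedge N(x',y',m)\wedge x<x')$ with $B=\{x,y\}$ and $B'=\{x',y'\}$. Otherwise choose $R\in\Gamma$ and $t\in R^\pi\setminus R$. By Lemma~\ref{lem:local}(2), the levels of $t$ cannot all be constant in a tuple of $R$. Take a minimal family of levels with this property. It contains two levels $B<B'$, since $t\in R^\pi$. Obtain $R'$ by identifying the variables within each other level of the family. By minimality there is $s\in R'$ with $\eq(B)$, and likewise for $B'$. Lemma~\ref{lem:local}(2) puts $\lex(t,s)\in R^\pi$ into $R$, so $R'$ allows $\eq(B)\wedge B<B'$.

Following~\cite{BC}, we reduce from unsatisfiability of CNFs in which each clause is entirely positive or entirely negative. Use the prefix $\exists cc'\,\forall\bar y\,\exists\cdots$ and the constraints $c<c'$, $R'$, $c\le B$ and $c'\le B'$. For the $j$th positive clause take $p_j,q_j\ge c$, with $M(c,y_i,p_j)$ for each of its variables $y_i$. Add $q_1=p_1$ and $M(q_{j-1},p_j,q_j)$ for $j>1$. For the last $q_j$ add $M(c,q_j,b)$ for all $b\in B$.

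If every positive clause has a variable equal to $c$, these constraints force all of $B$ to equal $c$. Otherwise she gives the unforced $p_j,q_j$ distinct values above $c$, and nothing more is required of $B$. Treat the negative clauses in the same way with $c'$ and $B'$. He can collapse both sets exactly when the CNF is satisfiable. If at most one collapses, one of the two allowed tuples of $R'$ can be placed to satisfy all constraints.
\end{proof}

\section{Unary Operations}\label{s:unary}

Let $L_n\in\G$ be the set of images of $(1,\dots,n)$ under the endomorphisms of $\Gamma$. Put
\[K(x,y,z):\ y=z\vee x<\{y,z\}.\]
The next lemma sharpens the analysis of non-injective operations in~\cite{W}.

\begin{lemma}\label{lem:types}
Every temporal language is, up to duality, of one of the following types.
\begin{enumerate}
\item[(I)] Every endomorphism is constant or injective.
\item[(II)] It is preserved by $\su$ or by $\peak$.
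\item[(III)] It is preserved by $\ic$. Either $L_2$ is $\le$ and $L_3$ is $x<y\le z\vee x=y=z$, or $L_2=\Q^2$ and $L_3=K$.
\end{enumerate}
A language of type (II) or (III) that is preserved by $\lex$ is preserved by $\lele$.
\end{lemma}
\begin{proof}
If (I) fails, $L_3$ allows one of the patterns $x=y\ne z$, $x=z\ne y$, $x\ne y=z$. The middle one cannot be the only one. Applying it at most twice gives a two-valued tuple in $L_4$ with equal first and last entries, and such a tuple shows another pattern.

Suppose that two patterns occur. Among any three values we can then merge two while keeping a prescribed pair apart. So each finite set containing $0$ and $1$ has a two-valued image separating $0$ from $1$. By the pigeonhole principle, we find arbitrarily many points of one colour below $0$ and of one colour above $1$. This gives a step if the two colours differ, and a peak otherwise. If it is upside down, apply it twice. Hence (II) holds.

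Up to duality, it remains that only $x\ne y=z$ occurs. An injective triple in $L_3$ then has its first entry least, as one sees by merging its two largest values. Take $w\in L_{n+1}$ with $w_{n-1}\ne w_n=w_{n+1}$. The entries $w_1,\dots,w_n$ are distinct, so $w_1<\dots<w_{n-2}<w_n$. Deleting $w_{n-1}$ shows that the top two levels of any tuple can be merged, so $\ic$ preserves $\Gamma$. Now $L_2$ is $\le$ or $\Q^2$. In the first case $L_3$ is as stated. In the second, $L_3$ allows $y=z<x$. It also allows $z<y$, hence $x<z<y$, and so $L_3=K$.

Finally, $\lex$ with $\su$ or $\peak$ yields $\ic$, by splitting off the lowest levels one at a time. The tuple $\lex(\lex(\ic(s),t),s)$ has the order type of $\lele(s,t)$.
\end{proof}

Let $\Gamma$ be of type (I) and not an equality language. For a conjunction $\psi$ over $\Gamma_<$, form $\psi^e$ over $\Gamma$ as follows. Take new variables $\bar e=(e_1,e_2,e_3)$, replace each $u<v$ by $L_5(u,v,\bar e)$, and add $L_4(x,\bar e)$ for each variable $x$ of $\psi$. Theorem~\ref{thm:Cam} gives the following.

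\begin{observation}\label{obs:frame}
A solution of $\psi$ extends to one of $\psi^e$ by any increasing $\bar e$ above it. In a non-constant solution of $\psi^e$, the triple $\bar e$ is injective and the other variables lie on the arc from $e_3$ to $e_1$ that avoids $e_2$. Their order along this arc satisfies $\psi$.
\end{observation}

For every language of type (I) we also use the following variant of a formula from~\cite{W}:
\begin{equation}\label{eq:O}
O(x,y,w)=\exists u,v\,(L_3(x,y,u)\wedge L_3(x,y,v)\wedge L_3(w,u,v)).
\end{equation}
It holds for all $w$ when $x<y$, and it implies $x=y\to w=x$.

\begin{proposition}\label{prop:typeI}
If $\Gamma$ is of type (I) and is not an equality language, then $\Qcsp_k(\Gamma_<)$ reduces to $\Qcsp_k(\Gamma)$ for every $k\ge2$.
\end{proposition}
\begin{proof}
Conjoin four disjoint copies of the instance $\Phi$ and merge their blocks. Add a variable $m$ to the first existential block. To the $i$th existential block add $l_i,r_i$, and require $l_i<x<r_i$ for every other variable $x$ quantified up to that block. This sentence is equivalent to $\Phi$. Replace its matrix $\psi$ by $\psi^e\wedge O(e_1,e_2,w)\wedge O(e_1,e_2,w')$, with $\bar e$ innermost and $w,w'$ in a universal block. If $\Phi$ is true, so is the result.

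Suppose that $\Phi$ is false. He plays $w\ne w'$, which forces $e_1\ne e_2$. In a play that she wins, the variables of $\psi$ up to the $i$th existential block lie on the arc from $l_i$ through $m$ to $r_i$. Their order along it is the order in Observation~\ref{obs:frame}. So he can treat this arc as the line and follow his winning strategy for $\Phi$ inside it.

If $\Phi$ starts with a universal block, he must move once before any arc is known. He plays the four copies in four disjoint intervals, two according to his strategy and two mirrored. The complement of her first arc cuts at most one of these four groups of points. Hence one copy has the intended order along the arc, and he continues in that copy.
\end{proof}

\section{Languages That Define Betweenness}\label{s:betw}

\begin{lemma}\label{lem:open}
The language $\{<,\Betw\}$ defines every open relation. For odd $k$, $\Qcsp_k(<,\Betw)$ is $\Sigma^{\rm P}_k$-hard.
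\end{lemma}
\begin{proof}
The formula
\[\exists e,f\,(\Betw(a,a',e)\wedge\Betw(a',e,f)\wedge\Betw(p,q,e)\wedge\Betw(q,e,f))\]
says that $(a,a')$ and $(p,q)$ are both strictly increasing or both strictly decreasing. Adding $x<p\wedge q<y$ and quantifying $p,q$ gives $a\ne a'\wedge(a<a'\to x<y)$. Impose this on $(a_i,a_{i+1},x_i,y_i)$ for $i$ modulo $l\ge2$. Some $a_i<a_{i+1}$ must hold, and any one of these can be the only one. So we have defined $\bigvee_i x_i<y_i$.

Given a $k$-QBF, represent each Boolean variable by an existential pair $a\ne a'$, true if $a<a'$. Clauses are open relations. For a universal Boolean variable, put a universal $y$ in its block, put the pair in the next block, and add
\begin{equation}\label{eq:read}
(y\ne c_0\vee a'<a)\wedge(y\ne c_1\vee a<a').
\end{equation}
Whenever $c_0\ne c_1$, the formula is equivalent to the $k$-QBF. For odd $k$, put $c_0,c_1$ in the first block and require $c_0<c_1$.
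\end{proof}

For even $k$ he can play $c_0=c_1$, and this reduction fails. The next three lemmas determine when it can be repaired.

\begin{lemma}\label{lem:lexall}
If $\Gamma$ defines $<$ and $\Betw$, then $\lex$ preserves $\Gamma$ or $\Gamma$ defines every temporal relation.
\end{lemma}
\begin{proof}
Suppose that some $R\in\G$ implies a disjunction of equalities but none of its disjuncts. Take a minimal such disjunction and conjoin the negations of all but two disjuncts, $p=q$ and $p'=q'$. Put $G(p,q,a,b)=\exists(R\wedge(p'\ne q'\vee a<b))$. Then $G$ is $p=q\vee a<b$, possibly conjoined with one weak inequality, say $p\le q$. In that case $\le$ is definable, and $\exists p,q\,(G\wedge p\le\{x,y\}\le q)$ defines $x=y\vee a<b$.

Now $\exists a,b\,((x=y\vee a<b)\wedge(u=v\vee b<a))$ defines $x=y\vee u=v$. So every polymorphism is essentially unary and strictly increasing, and therefore preserves every temporal relation.

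Otherwise consider the restrictions of the binary polymorphisms to a finite grid. They form a relation in $\G$ that implies no equality. So some polymorphism $f$ is injective on the grid. As $f$ preserves $u<v\vee u'<v'$, one argument dominates: say $x<x'$ always implies $f(x,y)<f(x',y')$.

Fix $n$ and take the grid large. Repeatedly passing to monotone subsequences gives an $n\times n$ subgrid on which the maps $f(x,\cdot)$ are all increasing or all decreasing. On $n$-tuples we thus obtain $\lex(s,t)$ or $\lex(s,-t)$. In the second case use $\lex(s,-\lex(s,-t))$.
\end{proof}

Let $R^\ell$ be the least temporal relation containing $R$ and preserved by $\lele$.

\begin{lemma}\label{lem:cone}
Let $\Gamma$ contain $<$ and be preserved by $\lex$. The following are equivalent.
\begin{enumerate}
\item $\lexll$ preserves $\Gamma$.
\item $\lele$ preserves every relation in $\G$ that has a constant tuple.
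\item $\lex(s,t)\in R$ for all $R\in\G$, $s\in R$ and $t\in R^\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The implications (3)$\Rightarrow$(1)$\Rightarrow$(2) are immediate. Assume (2).

\emph{Claim. Let $R\in\G$ contain $s$ and an injective tuple. If $R$ allows a given linear order on each level of $s$ separately, then $R$ contains the refinement of $s$ by these orders.}

We use induction on the number of levels, one level being trivial. Conjoin to $R$ all strict inequalities true in $s$; by $\lex$ the hypotheses survive. Let $X$ be one level and $Y$ the set of the other variables. By induction, the allowed linear orders of $Y$ are all combinations of allowed orders of its levels. We must show that each of them can be combined with each allowed linear order of $X$.

Consider $R'\subseteq R$ in $\G$ that contains $s$ and an injective tuple. Suppose that the linear orders of $Y$ allowed by $R'$ form one orbit of a group $G$ of level-preserving permutations of $Y$. Put
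\[P=\exists Y\bigwedge_{g,\sigma}R'(X_{g,\sigma},gY).\]
Here $g$ ranges over $G$, $\sigma$ ranges over the linear orders of $X$ allowed by $R'$, and the $X_{g,\sigma}$ are disjoint copies of $X$. The tuple $s$ shows that $P$ has a constant tuple, so $\lele$ preserves $P$.

The relation $P$ allows any one copy $X_{g,\sigma}$ to be ordered by $\sigma$ and to lie below all other copies. To see this, order $Y$ so that $gY$ is compatible with $\sigma$. The orbit assumption makes the other conjuncts satisfiable, and the copies can be moved independently within their common interval. By Observation~\ref{obs:ll}, some tuple of $P$ orders every $X_{g,\sigma}$ by $\sigma$. By $\lex$ we may take its witness $Y$ injective. Then $gY$ runs through all allowed orders. So in $R'$ all allowed orders of $X$ and of $Y$ can be combined.

If $\le$ is not definable, Lemma~\ref{lem:le} shows that all orders of each level are allowed. Take $R'=R$ and all level-preserving permutations.

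If $\le$ is definable, let $\rho,\rho'$ be allowed orders of $Y$ that differ by one adjacent transposition. Let this transposition generate $G$, and let $R'$ add to $R$ the weak inequalities common to $\rho$ and $\rho'$. It follows that $\rho$ and $\rho'$ are compatible with the same orders of $X$. Any two allowed orders of a level are connected by such steps. Indeed, move the first variable of the target order down to its place, then the second, and so on. The intermediate orders are allowed by Observation~\ref{obs:ll}. This proves the claim.

To prove (3), let $t$ be generated by $\lele$ from tuples $t_1,\dots,t_r\in R$, all of which are used. Identify the variables that are equal in all of $s,t_1,\dots,t_r$. Then $\lex(s,t)$ is injective, and $R$ has an injective tuple. The projection of $R$ to a level of $s$ is preserved by $\lele$, so it contains the restriction of $t$. Apply the claim.
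\end{proof}

\begin{lemma}\label{lem:conehard}
Let $\Delta$ be preserved by a constant operation and by $\lex$, but by neither $\lele$ nor its dual. Then $\Qcsp_k(\Delta)$ is $\Pi_k^{\rm P}$-hard for all even $k\ge2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:types}, $\Delta$ is of type (I). It is not an equality language, since $\lele(s,t)$ and $\lex(s,t)$ have the same kernel. Neither $\pp$ nor its dual preserves $\Delta$. So $\Delta_<$ defines $\Betw$, and hence all open relations. Applying Observation~\ref{obs:frame} to a definition of the injective quadruples defines, over $\Delta$, the quadruples that are injective or constant. By Lemma~\ref{lem:absorb}(1), $\Delta$ defines $D$.

Take the formula from Lemma~\ref{lem:open}. In the two conjuncts of~\eqref{eq:read}, replace $y$ by new variables $p_{y,0}$ and $p_{y,1}$, quantified in the next existential block. Let $\psi$ be the matrix, written over $\Delta_<$. Our sentence has the matrix
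\[\psi^e\wedge\bigwedge_{y,\beta}D(c_\beta,y,p_{y,\beta}),\]
with $c_0,c_1$ in the first universal block and $\bar e$ in the first existential block.

If $c_0=c_1$, she wins by always playing that value. Suppose that $c_0\ne c_1$ and the $k$-QBF is true. She puts $\bar e$ above $c_0,c_1$ and plays her strategy below $e_1$, with $p_{y,\beta}=c_\beta$ exactly when $y=c_\beta$. If the $k$-QBF is false, he chooses $c_0\ne c_1$ and plays each $y$ in $\{c_0,c_1\}$. He reads her Boolean moves in the order given by $\bar e$, and wins by Observation~\ref{obs:frame}.
\end{proof}

\section{Languages Preserved by a Non-Injective Operation}\label{s:const}

Languages of types (II) and (III) are preserved by the constant operations. Call $\Gamma$ \emph{collapsing} if every nonempty qpp-definable relation has a constant tuple.

\begin{observation}\label{obs:coll}
If $\Gamma$ is collapsing and $k\ge3$ is odd, then $\Qcsp_k(\Gamma)$ reduces to $\Qcsp_{k-1}(\Gamma)$. If $\Gamma$ is not collapsing, then $<$ or $\ne$ is qpp-definable.
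\end{observation}
\begin{proof}
In the first case the outermost block can be replaced by a single variable, which may as well be universal. In the second, add a nonempty qpp-definable relation without constant tuples. The result has no constant endomorphism. So it is of type (I), and its $L_2$ is $<$ or $\ne$.
\end{proof}

A fixed qpp-definition applied to variables of the outermost block costs no alternation once $k$ is large, because its blocks can be merged with the later ones. Call $\Gamma$ \emph{eventually hard} if, for all sufficiently large $k$, $\Qcsp_k(\Gamma)$ is $\C_k$-hard whenever $k$ is even or $\Gamma$ is not collapsing. We give three sufficient conditions. The first rests on a classical lemma of Yablonskii, whose proof we include.

\begin{lemma}\label{lem:eqor}
Suppose that $\Gamma$ defines $\EqOr_m$ with $m\ge3$. Then every polymorphism with at least $m$ values is essentially unary. If $\Gamma$ is not an equality language, it is eventually hard.
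\end{lemma}
\begin{proof}
Let $f$ have at least $m$ values and not be essentially unary. It is non-constant on an axis-parallel line $\ell$, say in the first direction. For a point $r$, let $r'\in\ell$ have the same first coordinate. We find $r$ and $p\in\ell$ with $f(p),f(r'),f(r)$ distinct. If $f$ has only two values on $\ell$, choose $r$ with a third value. Otherwise choose $r$ with $f(r)\ne f(r')$. In either case $p$ exists. In each coordinate, two of $p,r',r$ agree. Adding $m-3$ points with further values shows that $f$ violates $\EqOr_m$.

Consequently $\Gamma$ defines $\theta\vee\EqOr_m(\bar w)$ for every positive Boolean combination $\theta$ of relations in $\G$. If $\Gamma$ is not an equality language, some $n$-ary $R\in\G$ contains some but not all injective tuples. The coordinate permutations of $R\cup\EqOr_n$ cover $\Q^n$. Splitting a minimal subcover into two parts gives proper subsets $R_0,R_1$ with union $\Q^n$.

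Represent Boolean variables by existential variables $x\in\{w_1,w_2\}$, and clauses by disjunctions of equalities. Precede the variable $x$ of a universal Boolean variable by a universal $n$-tuple $\bar y$, and add $(R_0(\bar y)\vee x=w_1)\wedge(R_1(\bar y)\vee x=w_2)$. He can force either value, but not both. Add the disjunct $\EqOr_m(\bar w)$ to every constraint.

The formula is true for non-injective $\bar w$ and equivalent to the $k$-QBF for injective $\bar w$. Put $\bar w$ in the outermost block. For odd $k$, force it to be injective by Observation~\ref{obs:coll}.
\end{proof}

\begin{lemma}\label{lem:ladder}
If $\Gamma$ defines $\le$ and $E_m$ for some $m\ge3$, it is eventually hard.
\end{lemma}
\begin{proof}
We may assume $m\ge6$, because $E_{m+1}$ is defined by
\[\exists x\,\bigl(E_m(x_1,x_2,x,x_5,\dots,x_{m+1})\wedge E_m(x,x_3,x_4,\dots,x_{m+1})\bigr).\]

Let the $k$-QBF have $n$ existential blocks. Introduce variables $w_{-n}\le\dots\le w_n$, with $w_0$ first in the prefix and $w_{\pm i}$ in the $i$th existential block. If a universal block precedes that block, put $u_i,u_i'$ into it and require $w_{-i}\le u_i$ and $u_i'\le w_i$. For odd $k$ require $w_{-1}<w_0<w_1$ by Observation~\ref{obs:coll}. He can now force the whole sequence to be strict. Call the intervals $[w_j,w_{j+1}]$ \emph{rungs}.

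Each literal is represented by an equality between two variables in one rung. For an existential Boolean variable in the $i$th existential block, take $x\in[w_{i-1},w_i]$ and the equalities $x=w_{i-1}$ and $x=w_i$. In a strict sequence at most one of them holds.

For a universal Boolean variable just before that block, take a universal $y$. In the existential block take $q\in[w_{-i},w_{1-i}]$ and $p\in[w_{i-1},w_i]$ with $q\le y\le p$. The two equalities are $q=w_{1-i}$ and $p=w_{i-1}$. He can prevent either, and she can always satisfy at least one.

Consider at most three such equalities in pairwise disjoint rungs. Apply $E_m$ to their variables, padded with points $w_j$ outside those rungs and listed in order. This constraint follows from the disjunction of the equalities, and is equivalent to it when the sequence is strict.

For a clause with equalities $\lambda_1,\lambda_2,\lambda_3$, choose three rungs $[a_j,b_j]$ disjoint from each other and from those of the $\lambda_j$. This and the padding are possible for large $k$. Take innermost variables $v_j\in[a_j,b_j]$, and impose $\lambda_j\vee v_j=a_j$ for each $j$, as well as $\bigvee_jv_j=b_j$. She can satisfy these if some $\lambda_j$ holds, and in a strict sequence only then. So the sentence is equivalent to the $k$-QBF.
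\end{proof}

\begin{lemma}\label{lem:IIIpp}
Let $\Gamma$ be of type (III) and preserved by $\pp$. If $\Gamma_<$ defines $T$, then $\Gamma$ is eventually hard.
\end{lemma}
\begin{proof}
Write $\Psi_T(c)$ from Lemma~\ref{lem:T} over $\Gamma_<$. Replace each $u<v$ by $L_3(u,v,z')$, with one new variable $z'$. If $L_2$ is $\le$, quantify $z'$ innermost and add $z\le z'$. If $L_3=K$, let $z'$ be $z$. Call the result $\Psi(z,c)$.

\emph{If the $k$-QBF is false, $\Psi$ fails for $c<z$.} He plays each universal variable in $\{c,z\}$. Let $s$ satisfy the modified definition of one constraint of $\Psi_T$, and let $t$ satisfy its original definition. Form $\pp(s,t)$, cutting immediately above the value of $c$. If $s(v)\le s(c)$, then $L_3(u,v,z')$ implies $s(u)<s(v)$. So $\pp(s,t)$ satisfies the original definition, and it keeps the levels of $s$ up to the value of $c$. The Boolean reading in Lemma~\ref{lem:T} depends only on these levels. Hence his strategy still wins.

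\emph{If the $k$-QBF is true, so is $\forall z\forall c\,\Psi$.} If $L_2$ is $\le$, she follows her strategy and chooses $z'$ large.

If $L_3=K$, compare with the true sentence $\forall c\,\Psi_T$ using Lemma~\ref{lem:levels}. Setting $z=0$ in a trace of $K(u,v,z)$ gives the corresponding trace of $u<v$. Therefore all variables other than $z$ satisfy their removability conditions. The condition for $z$ is the Boolean sentence $W_0(\cl_0(\emptyset),\emptyset)$ of $\forall c\,\Psi_T$, with $z=1$ in place of $z=0$. All traces over $\Gamma$ are closed under complementation: $\ic$ merges everything above the lowest level, and $L_2=\Q^2$ lets us exchange the two remaining values. So this condition holds too.

For even $k$, use $\forall z\forall c\,\Psi$. For odd $k$, use $\exists z\exists c\,(c<z\wedge\Psi)$. Here $<$ is qpp-definable by Observation~\ref{obs:coll}, since $\exists z\,(L_3(x,y,z)\wedge y\ne z)$ defines $x<y$.
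\end{proof}

The next two lemmas show that these conditions suffice for our purposes. The use of $\EqOr_m$ in the first follows~\cite{W}.

\begin{lemma}\label{lem:II}
A language of type (II) is a positive equality language, or is preserved by $\min$ or $\max$, or defines $\EqOr_m$ for some $m\ge3$, or defines $\le$ and $E_m$ for some $m\ge3$.
\end{lemma}
\begin{proof}
The polymorphisms that preserve $\{0,1\}$ restrict to a Boolean clone $\mathcal B$ with both constants.

Suppose that $\mathcal B$ is essentially unary, and let $f$ be a polymorphism that is non-constant on $\{0,1\}^r$. Composing with $\su$ or $\peak$ shows that the indicators of its least and greatest values on this cube are literals. They are disjoint, hence complementary. So $f$ takes only two values on the cube. By composing with automorphisms, every polymorphism preserves $\EqOr_3$.

Now suppose that $\mathcal B$ is not essentially unary. If $L_2=\Q^2$, then $\mathcal B$ contains negation and hence $\oplus$. Both the steps and the peaks span $\{0,1\}^n$ linearly, so $L_n$ contains all two-valued tuples. If every $L_n$ is $\Q^n$, the language is a positive equality language. Otherwise take a missing tuple with the least number $m$ of values, and identify variables according to its kernel. Intersecting all coordinate permutations of the result gives $\EqOr_m$.

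If $L_2$ is $\le$, then $\su$ is an endomorphism and $\mathcal B$ contains $\wedge$ or $\vee$. Call the indicators of the final segments of a tuple its \emph{cuts}. Suppose that some tuple outside a relation $R$ has all its cuts in $R$. Choose one with the least number $m\ge3$ of values. Identifying its levels and adding the weak inequalities between them defines $E_m$. If there is no such tuple, membership is determined by the cuts, so $\min$ or $\max$ is a polymorphism.
\end{proof}

\begin{lemma}\label{lem:IIIall}
If $\Gamma$ is of type (III) and $\Gamma_<$ defines every temporal relation, then $\Gamma$ defines $\EqOr_3$.
\end{lemma}
\begin{proof}
We show that every polymorphism $f$ is essentially unary. Compare points strictly in every coordinate. Preservation of $L_3$ gives
\begin{equation}\label{eq:top}
p<p'<q\ \text{ and }\ f(p)\ge f(p')\quad\Longrightarrow\quad f(q)=f(p').
\end{equation}
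In particular, a non-constant endomorphism is strictly increasing on some ray $(-\infty,\theta)$.

For each coordinate $j$ on which $f$ depends, fix the other coordinates to constants $a_l$ so that the resulting endomorphism $g_j$ is strictly increasing below some $\theta$. Let $P_j$ be the box given by $x_j<\theta$ and $x_l<a_l$ for $l\ne j$. Above each point of $P_j$ lie two points with different values. So $f$ preserves $<$ on $P_j$ by~\eqref{eq:top}. After rescaling, this restriction is a polymorphism of $\Gamma_<$. Hence it is a strictly increasing function of one coordinate $i$. The boxes overlap, so $i$ is the same for all $j$.

Suppose that $f$ depends on some $j\ne i$. Let $p\in P_j$ and $x<\theta$ satisfy $f(p)\ge g_j(x)$. We may lower $p_j$ below $x$ without changing $f(p)$. By~\eqref{eq:top}, $f$ then equals $g_j(x)$ at all sufficiently large points. This can happen for at most one $x$. After decreasing $\theta$, all values of $f$ on $P_j$ lie below all values of $g_j$ on the ray.

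Let $s,t$ be tuples of a relation of $\Gamma$. Insert $t$, shifted below $\theta$, in coordinate $j$. In each coordinate $l\ne j$ insert $\ic(s)$, shifted so that its top value is $a_l$. The image under $f$ has the order type of $\pp(s,t)$. So $\pp$ preserves $\Gamma_<$, which is impossible because $\pp$ violates $\Betw$.
\end{proof}

\section{Classification}\label{s:class}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a temporal language containing $<$, and let $k\ge2$.
\begin{enumerate}
\item Suppose that $\Gamma$ is preserved by $\min$, $\mi$, $\mx$ or one of their duals, or that $\Gamma$ is preserved by $\lele$ or its dual and defines none of $D,M,\overline M$ and no switch. Then $\Qcsp(\Gamma)$ is in P.
\item Otherwise, if $\lele$ or its dual preserves $\Gamma$, then $\Qcsp_k(\Gamma)$ is coNP-complete for $k\ge3$. For $k=2$ it is coNP-complete if $\Gamma$ defines $D$, and in P if not.
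\item Otherwise, if $\lexll$ or its dual preserves $\Gamma$, then $\Qcsp_k(\Gamma)$ is $\Sigma_k^{\rm P}$-complete for odd $k$ and $\Sigma_{k-1}^{\rm P}$-complete for even $k\ge4$. For $k=2$ it is DP-complete if $\Gamma$ defines $D$, and NP-complete if not.
\item Otherwise $\Qcsp_k(\Gamma)$ is $\C_k$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
We argue up to duality. Item (1) follows from Propositions~\ref{prop:ppP} and~\ref{prop:llP}.

In (2) and (3), $\lele$ preserves every definable relation with a constant tuple. Suppose that $D\notin\G$. By Lemma~\ref{lem:almost}, $\forall\bar y\,\exists\bar x\,\phi$ is true if and only if $\phi$ allows each almost constant order type of $\bar y$. This is a conjunction of at most $2|\bar y|+1$ instances of $\Csp(\Gamma)$. So $\Qcsp_2(\Gamma)$ is in P in (2), and in NP in (3).

(2) Since $\lex$ violates $T$, Theorem~\ref{thm:BK}(2) shows that neither $\pp$ nor its dual preserves $\Gamma$. The remaining claims follow from Propositions~\ref{prop:coNP} and~\ref{prop:llhard} and the hardness of $\Qcsp_2(D)$.

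(3) Here $\lex$ preserves $\Gamma$, so neither $\pp$ nor its dual does. Hence $\Gamma$ defines $\Betw$. Lemma~\ref{lem:open} gives $\Sigma_k^{\rm P}$-hardness for odd $k$ and $\Sigma_{k-1}^{\rm P}$-hardness for even $k$. If $D\in\G$, conjoining an instance of $\Csp(\Gamma)$ with one of $\Qcsp_2(D)$ gives DP-hardness.

Let $k$ be even, and let $\forall\bar y\,\Theta(\bar y)$ be an instance in which $\Theta$ has $k-1$ blocks. Obtain $\Theta^\ell$ by replacing each relation $R$ with $R^\ell$. If $s\in\Theta$ and $t\in\Theta^\ell$, then $\lex(s,t)\in\Theta$. For the matrix this is Lemma~\ref{lem:cone}(3). It passes through existential quantifiers, and through universal ones because $\lex$ is surjective. Taking $s$ constant gives
\[\forall\bar y\,\Theta(\bar y)\iff\exists y\,\Theta(y,\dots,y)\ \wedge\ \forall\bar y\,\Theta^\ell(\bar y).\]
The first condition is in $\Sigma_{k-1}^{\rm P}$. The second is in coNP by Proposition~\ref{prop:coNP}. This gives DP for $k=2$ and $\Sigma_{k-1}^{\rm P}$ for $k\ge4$.

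(4) If $\Gamma$ defines $T$ or its dual, use Lemma~\ref{lem:T}. Otherwise $\Gamma$ defines $\Betw$ by Theorem~\ref{thm:BK}, and $\lex$ preserves $\Gamma$ by Lemma~\ref{lem:lexall}. Lemma~\ref{lem:open} handles odd $k$. By Lemma~\ref{lem:cone} and its dual, $\Gamma$ defines two relations with constant tuples, one violated by $\lele$ and one by its dual. Lemma~\ref{lem:conehard} handles even $k$.
\end{proof}

The language $\{<,\Betw,D\}$ from the introduction belongs to class (3), because $\lexll$ is injective and preserves all open relations.

\begin{theorem}\label{thm:general}
Let $\Gamma$ be any temporal language.
\begin{enumerate}
\item If $\Gamma$ is an equality language that is neither positive nor Horn, then $\Qcsp_k(\Gamma)$ is $\C_k$-complete for every $k\ge2$. Theorem~\ref{thm:eq} covers the other equality languages.
\item If $\Gamma$ is not an equality language and all its endomorphisms are constant or injective, then $\Qcsp_k(\Gamma)$ and $\Qcsp_k(\Gamma_<)$ are polynomial-time equivalent for every $k\ge2$.
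\item For every remaining $\Gamma$ there is $k_0$ such that the following holds for $k\ge k_0$. If $\Gamma_<$ is in class (1) or (2) of Theorem~\ref{thm:main}, then $\Qcsp_k(\Gamma)$ is in P or coNP-complete, respectively. Otherwise it is $\C_{k-1}$-complete if $k$ is odd and $\Gamma$ is collapsing, and $\C_k$-complete if not.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We express $x\ne y$ using a fixed tuple $\bar w$ of universal variables, which can be put in any universal block. For type (I), use $O(x,y,w)\wedge O(x,y,w')$ from~\eqref{eq:O}.

Otherwise $\Gamma$ is of type (II), as neither $L_3$ in (III) is an equality relation. By Lemma~\ref{lem:II}, in whose proof only the case $L_2=\Q^2$ can occur, $\Gamma$ defines some $\EqOr_m$. Its non-injective endomorphisms have boundedly many values. Otherwise any two levels of any tuple could be merged, and $\Gamma$ would be positive. So by Lemma~\ref{lem:eqor}, all polymorphisms preserve $x\ne y\vee\EqOr_n(\bar w)$ for large $n$.

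Thus we may add $\ne$ to $\Gamma$ and then, by Theorem~\ref{thm:eq}(2), any equality relation. Representing each Boolean variable by an equality between two variables with the same quantifier gives $\C_k$-hardness.

(2) This is Proposition~\ref{prop:typeI}.

(3) The upper bounds follow from Theorem~\ref{thm:main} and Observation~\ref{obs:coll}. Assume that $\Gamma_<$ is not in class (1). For class (2) we show coNP-hardness. Otherwise it suffices to show that $\Gamma$ is eventually hard.

For type (II), Lemma~\ref{lem:II} gives $\EqOr_m$, or $\le$ and $E_m$. As $\lex$ violates $\EqOr_m$ and $E_m$, we are not in class (2). Lemma~\ref{lem:eqor} or Lemma~\ref{lem:ladder} applies.

Let $\Gamma$ be of type (III). In class (2) we have $L_3\ne K$, because $\lex$ violates $K$. Then $\forall w\,\exists z\,(w\le z\wedge L_3(x,y,z))$ defines $x<y$. So $\Qcsp_3(\Gamma_<)$ reduces to $\Qcsp_5(\Gamma)$.

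Outside class (2), $\lex$ does not preserve $\Gamma$, by Lemma~\ref{lem:types}. Neither does the dual of $\pp$, which together with a constant would put a tuple $x=y<z$ into $L_3$. If $\pp$ preserves $\Gamma$, apply Theorem~\ref{thm:BK}(2) and Lemma~\ref{lem:IIIpp}. Otherwise $\Gamma_<$ defines $\Betw$, and Lemmas~\ref{lem:lexall}, \ref{lem:IIIall} and~\ref{lem:eqor} apply in turn.
\end{proof}

Finally, $k_0$ must depend on the language.

\begin{proposition}\label{prop:late}
For $m\ge k+3$, the dually-closed language $\{\le,E_m\}$ is eventually hard, but $\Qcsp_k(\le,E_m)$ is in P.
\end{proposition}
\begin{proof}
The first claim is Lemma~\ref{lem:ladder}. Replace each $E_m$-constraint by its chain of weak inequalities. By Proposition~\ref{prop:ppP}, it suffices to show that the original sentence is true whenever this relaxation is.

Assume that the relaxation is true, and write $u\preceq v$ if its matrix implies $u\le v$. No universal variable is comparable with an earlier variable. In the $i$th existential block, she picks $b_i$ below and $t_i$ above all values played so far. If no universal $y$ satisfies $x\preceq y$, she gives $x$ the least value of an upper bound from an earlier block, or $t_i$ if there is none. Otherwise she gives $x$ the greatest value of a lower bound from an earlier block, or $b_i$ if there is none.

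By induction on the blocks, all implied inequalities hold. Moreover, each variable is $\preceq$-equivalent to a universal variable or takes one of the values $b_j,t_j$. A chain meets the equivalence class of at most one universal variable. So it has at most $k+2<m$ values, and every $E_m$-constraint holds.
\end{proof}

\end{document}
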